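# A self-adaptive prediction-correction method for constrained monotone linear variational inequalities, with complexity governed by singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable constrained linear variational inequalities whose matrix $H$ is positive semi-definite but need not be symmetric. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the primal-dual matrix, and let $R$ be the distance from the starting point to the solution set. Accelerated projection methods reach residual $\varepsilon$ with $O(\sigma_1R/\varepsilon)$ matrix-vector products. We give a deterministic, globally convergent method that uses neither $H^\top$ nor any norm bound and needs only
$$O\big(\sigma_{r+1}R/\varepsilon+(r+\Lambda)\log\Lambda\big)$$
products, for all $r\ge0$ simultaneously. Here $\Lambda$ is logarithmic in $1/\varepsilon$ and in the scale of the data. If products with $H^\top$ are available, the factor $\log\Lambda$ can be removed. The bound is then optimal among deterministic methods, up to a constant factor and the additive term $\Lambda$, for every prescribed sequence of bounds on the singular values. The method stores the products it computes, and its projections are bounded separately.

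**Keywords.** Linear variational inequalities, Prediction-correction method, Singular values, Matrix-vector complexity

**AMS Subject Classification:** 90C25, 90C33, 90C60

## 1 Introduction

Let $H\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, and let $X\subseteq\mathbb R^n$ be closed and convex. The constrained linear variational inequality asks for $x^*\in S$ with
$$(x-x^*)^\top(Hx^*+c)\ge0\quad\forall x\in S,\tag{1}$$
where $S=\{x\in X\mid Ax=b\}$ or $S=\{x\in X\mid Ax\ge b\}$. A multiplier $y$ in $Y=\mathbb R^m$ or $Y=\mathbb R^m_+$ leads to the primal-dual problem: find $u^*\in\Omega$ with
$$(u-u^*)^\top(Mu^*+q)\ge0\quad\forall u\in\Omega,\tag{2}$$
where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}H&-A^\top\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad\Omega=X\times Y.$$
We allow any nonempty closed convex $Y$.

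Following Han, Lo and Wang [2], Liu [1] treated (2) by projections and matrix-vector products alone. The problem is written there in the variables $w=(x,y,z)\in W=X\times Y\times\mathbb R^m$ and called LVI$(H,c,W)$. Its solutions are the zeros of
$$e(w,\beta)=\begin{pmatrix}x-P_X[x-\beta(Hx+c-A^\top y)]\\y-P_Y[y-\beta z]\\\beta(Ax-z-b)\end{pmatrix},\qquad\beta>0,$$
that is, the points $(x,y,Ax-b)$ such that $(x,y)$ solves (2). Liu's method forms the predictor $w^k-e(w^k,1/\mu_k)$, corrects it along a descent direction, and adjusts $\mu_k$. It multiplies by $H$, $A$ and $A^\top$, but never by $H^\top$. Theorem 2.1 of [1] states that the iterates converge if $H$ is positive semi-definite, a solution exists, the relative changes of $\mu_k$ are summable, and $\inf_k\mu_k>\|H\|$. It gives no rate.

Rates are now well understood in terms of $\|M\|$. Classical projection methods for (2) are analysed in [3]. Anchored extragradient methods [4–6] reach residual $\varepsilon$ with $O(\|M\|R/\varepsilon)$ products and projections, where $R$ is the initial distance to the solution set. See [7] for an accelerated method with convergent iterates, [8] for parameter-free extragradient methods, and [9] for a general anchored framework. If only $\|M\|$ and $R$ are prescribed, this order cannot be improved [4,10].

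For linear equations, however, a few large eigenvalues or singular values need not determine the speed of Krylov methods [11,12]. The closest result of this kind with constraints that we know is due to Karmarkar, O'Carroll and Sidford [13]. They solve bilinear games by alternating proximal steps with updates of a low-rank model, using the matrix and its transpose. Their bounds for Euclidean games involve Schatten norms, such as the Frobenius norm. Jiang and Mokhtari [14] learn the Jacobian of an unconstrained monotone equation and obtain bounds that depend on the dimension. A low-rank approximation can also be computed in advance by randomized methods [15], but this requires the transpose and costs a logarithm of the dimension. Without the transpose, even well-conditioned general linear systems can require a number of products proportional to the dimension [16].

We show that, for every solvable monotone problem (2), the norm $\|M\|$ can be replaced by any singular value $\sigma_{r+1}(M)$ at an additive cost nearly linear in $r$. No product with $H^\top$ is needed, and the best $r$ need not be known. Theorem 2.1 below retains the global convergence of [1], drops its conditions on $\mu_k$, and adds this bound. For instance, if $\sigma_j(M)=O(j^{-\alpha})$, the number of products falls from $O(\varepsilon^{-1})$ to $O(\varepsilon^{-1/(1+\alpha)}\log\log\varepsilon^{-1})$.

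Several ingredients are borrowed. The anchored step and its potential come from Jiang and Yoon [9], who build on [4–6] and on the relative error criterion of Solodov and Svaiter [17]. The principle that a failed step should improve a matrix model is used in [13,14]. Models that are exact on all previous directions go back at least to Gay and Schnabel [18]. Our contribution is to make monotonicity take the place of the transpose. This rests on a second-order estimate of the model error (Lemma 2.4), its removal by doubly exponentially decreasing steps (Lemma 2.5), and a trace bound on the number of failed steps (Lemma 2.6).

Section 2 contains the method and its analysis. Section 3 proves a lower bound and works out two examples, and Section 4 concludes.

## 2 Algorithm and Convergence

Norms are Euclidean, logarithms are to base 2, and arithmetic is exact. In this section, $O(\cdot)$ hides absolute constants only. We write $\sigma_j=\sigma_j(M)$, with $\sigma_j=0$ for $j>n+m$. A *product* is one multiplication by $M$, hence one by each of $H$, $A$ and $A^\top$. A *projection* is one evaluation of $P_\Omega=P_X\times P_Y$.

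Let $N_\Omega$ be the normal cone mapping of $\Omega$, and put
$$T(u)=Mu+q+N_\Omega(u).$$
The zeros of $T$ form the solution set $\Omega^*$ of (2). If $\xi\in T(u)$, then $u=P_\Omega[u-(Mu+q)+\xi]$. Since $P_\Omega$ is nonexpansive,
$$\|e(w,1)\|\le\|\xi\|\qquad\text{for }w=(x,y,Ax-b).\tag{3}$$
Thus $\|\xi\|$ bounds the stopping measure of [1].

**Assumptions:**

A. $X$ and $Y$ are nonempty closed convex sets, and projections onto them are available.

B. $x^\top Hx\ge0$ for all $x$. Symmetry is not required.

C. $\Omega^*$ is nonempty.

These assumptions are in force throughout this section. They imply that $M$ is positive semi-definite, $T$ is maximal monotone, and $\Omega^*$ is closed and convex.

Our potential function is
$$\Psi(v,g,\gamma)=\gamma g^\top v+\tfrac12\gamma^2\|g\|^2.$$
The following lemma is the computation behind Lemma 3.2 and Theorem 3.3 of [9]. We need it as an identity, because our intermediate points will satisfy monotonicity only approximately.

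**Lemma 2.1.** Let $\gamma\ge0$, $t>0$, $\gamma^+=\gamma+t$ and $\beta=t/\gamma^+$. For any vectors $v,g,v^+,g^+$, put
$$d=v^+-(1-\beta)(v-tg),\qquad s=tg^++v^+-(1-\beta)v.$$
Then
$$\Psi(v^+,g^+,\gamma^+)=\Psi(v,g,\gamma)-\frac\gamma\beta(g^+-g)^\top(v^+-v)-\frac{\|d\|^2-\|s\|^2}{2\beta^2}.\tag{4}$$
Moreover, suppose that $\gamma>0$ and that $(v,g)$ and $(v^*,0)$ lie in the graph of a monotone operator. Then
$$\Psi(v,g,\gamma)\ge-\tfrac12\|v^*\|^2,\qquad \Psi(v,g,\gamma)\le0\ \Longrightarrow\ \|g\|\le2\|v^*\|/\gamma.\tag{5}$$

**Proof.** Set $G=\gamma g$, $G^+=\gamma^+g^+$ and $\zeta=s/\beta$. The definitions give $G^+-G=(s-d)/\beta$ and
$$v^+-v=\beta(\zeta-G^+-v),\qquad(1-\beta)(v^+-v)=\beta(\zeta-G^+-v^+).$$
Since $\gamma g^+=(1-\beta)G^+$, we obtain
$$\begin{aligned}\frac\gamma\beta(g^+-g)^\top(v^+-v)&=(G^+)^\top(\zeta-G^+-v^+)-G^\top(\zeta-G^+-v)\\&=\Psi(v,g,\gamma)-\Psi(v^+,g^+,\gamma^+)+\zeta^\top(G^+-G)-\tfrac12\|G^+-G\|^2.\end{aligned}$$
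The last two terms sum to $(\|s\|^2-\|d\|^2)/(2\beta^2)$, which proves (4). Monotonicity gives $g^\top v\ge g^\top v^*$, so $\Psi\ge\frac12\|G\|^2-\|G\|\|v^*\|$. This yields (5). Q.E.D.

The method stores an orthonormal basis of a subspace $U$, together with the image of this basis under $M$. To *adjoin* a vector means to add it to $U$ and update these data, which costs at most one product. Let $P$ be the orthogonal projector onto $U$, and let $Q=I-P$. We approximate $M$ by
$$B=MP-(MP)^\top Q.\tag{6}$$
This matrix can be applied using the stored data alone.

**Lemma 2.2.** The matrix $B$ agrees with $M$ on $U$ and satisfies $\|B\|\le2\sigma_1$. The ranges of $B$ and $B^\top$ lie in $U+MU$. For any $v$, with $h=Qv$,
$$v^\top Bv=(Pv)^\top M(Pv)\ge0,\tag{7}$$
$$(M-B)v=Mh+PM^\top h=QMh+P(M+M^\top)h.\tag{8}$$

**Proof.** The first assertions follow from $B=MP-PM^\top Q$ and $B^\top=PM^\top-QMP$. Next, $v^\top Bv=v^\top MPv-(Qv)^\top MPv$, which is (7). Finally, $M-B=MQ+PM^\top Q$, which is (8). Q.E.D.

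Proximal steps for the model need no products with $M$. The next lemma bounds their cost in projections.

**Lemma 2.3.** Let $E$ be a known positive semi-definite matrix, not necessarily symmetric. Suppose that the ranges of $E$ and $E^\top$ lie in a known subspace $Z$ of dimension $p$. Given vectors $a$ and $\hat v$, one can find $v\in\Omega$ and
$$s\in Ev+v-a+N_\Omega(v)\quad\text{with}\quad\|s\|\le\tfrac12\|v-\hat v\|\tag{9}$$
using $O(\min\{1+\|E\|,\ 1+p\log(2+\|E\|)\})$ projections.

**Proof.** After a translation, $\hat v=0$. We give one procedure for each bound. Alternating their steps gives the minimum.

*First procedure.* This is the fast extragradient method of [5,6]. Put $\Phi(v)=Ev+v-a$, $L=1+\|E\|$ and $v_0=g_0=0$. For $i\ge1$, let
$$\begin{aligned}\tilde v_i&=(1-1/i)(v_{i-1}-g_{i-1}/L),\\v_i&=P_\Omega[(1-1/i)v_{i-1}-\Phi(\tilde v_i)/L],\\g_i&=L\big((1-1/i)v_{i-1}-v_i\big)+\Phi(v_i)-\Phi(\tilde v_i).\end{aligned}$$
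Then $g_i\in(\Phi+N_\Omega)(v_i)$. In Lemma 2.1, with $t=1/L$ and $\gamma=(i-1)/L$, we have $d=v_i-\tilde v_i$ and $s=(\Phi(v_i)-\Phi(\tilde v_i))/L$. Hence $\|s\|\le\|d\|$, and $\Psi(v_i,g_i,i/L)\le0$ for all $i$.

Let $v^*$ be the zero of the 1-strongly monotone operator $\Phi+N_\Omega$. For $i=\lceil6L\rceil$, (5) gives
$$3\|g_i\|\le\|v^*\|\le\|v_i\|+\|g_i\|.$$
Thus $(v_i,g_i)$ satisfies (9).

*Second procedure.* Put $D=E+P_Z/8$ and $L=1+\|D\|$. Let $v^*$ solve $0\in Dv+v-a+N_\Omega(v)$, and put $\zeta^*=P_Zv^*$. For $\zeta\in Z$, one projection gives
$$v(\zeta)=P_\Omega[a-D\zeta],\qquad\psi(\zeta)=D^\top(\zeta-v(\zeta)),\qquad s(\zeta)=D(v(\zeta)-\zeta)-P_Zv(\zeta)/8.$$
The pair $(v(\zeta),s(\zeta))$ satisfies the inclusion in (9), and $v(\zeta^*)=v^*$.

Write $\rho=\|\zeta-\zeta^*\|$. Nonexpansiveness of $P_\Omega$ gives $\|v(\zeta)-v^*\|\le L\rho$ and $\|\zeta-P_Zv(\zeta)\|\le L\rho$. Monotonicity of $P_\Omega$ gives $(v(\zeta)-v^*)^\top D(\zeta-\zeta^*)\le0$. Consequently,
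$$\|\psi(\zeta)\|\le L^2\rho,\qquad\psi(\zeta)^\top(\zeta-\zeta^*)\ge\rho^2/8.\tag{10}$$
If $\rho\le\|\zeta^*\|/(4L^2)$, then $\|v(\zeta)\|\ge\frac34\|v^*\|$ and $\|D(v(\zeta)-\zeta)\|\le\frac14\|v^*\|$. In this case $\|s(\zeta)\|\le(\frac13+\frac18)\|v(\zeta)\|$, so (9) holds.

First test $\zeta=0$. If it fails, then $\zeta^*\ne0$. Start with the ball in $Z$ of centre $0$ and radius $16\|\psi(0)\|$. By (10), this radius lies between $2\|\zeta^*\|$ and $16L^2\|\zeta^*\|$. Repeatedly test the centroid $\zeta$ of the current body. If it fails, intersect the body with $\{\zeta'\mid\psi(\zeta)^\top(\zeta'-\zeta)\le0\}$.

By (10), all these cuts retain the ball of radius $\|\zeta^*\|/(32L^4)$ about $\zeta^*$. By Grünbaum's theorem [19], a cut through the centroid of a convex body retains at most the fraction $1-1/\mathrm e$ of its volume. Hence there are $O(p\log(512L^6))$ cuts. Q.E.D.

The starting point $u^0$ is arbitrary. To shorten the formulas we move the origin to $u^0$, which costs one product. Thus $u^0=0$ and $R=\operatorname{dist}(0,\Omega^*)$.

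**Algorithm 2.1** Prediction-correction with a self-adaptive matrix model.

**Step 0.** Choose $\varepsilon>0$ and any $\mu_0>0$. Set $\xi^0=0$, $\Gamma_0=0$, $\ell_0=2$, $U=\{0\}$ and $k=0$.

**Step 1.** If $\Gamma_k>0$ and $\|\xi^k\|\le\varepsilon$, stop.

**Step 2. (prediction step)** Adjoin $\xi^k$. Set $(v_0,g_0,\gamma_0)=(u^k,\xi^k,\Gamma_k)$, $J=2\ell_k$, and
$$t_j=1/\mu_k\quad(1\le j\le\ell_k),\qquad t_j=\mu_kt_{j-1}^2/2\quad(\ell_k<j\le J).\tag{11}$$
For $j=1,\dots,J$, do the following.

(a) Let $U_j$ be the current subspace, with projectors $P_j,Q_j$ and model $B_j$. Put $\gamma_j=\gamma_{j-1}+t_j$ and $\beta_j=t_j/\gamma_j$. Find $v_j\in\Omega$ and $g_j\in B_jv_j+q+N_\Omega(v_j)$ with $\|s_j\|\le\frac12\|d_j\|$, where
$$d_j=v_j-(1-\beta_j)(v_{j-1}-t_jg_{j-1}),\qquad s_j=t_jg_j+v_j-(1-\beta_j)v_{j-1}.\tag{12}$$

(b) Adjoin $h_j=Q_jv_j$, put $f_j=Q_jMh_j$, and test whether
$$\|f_j\|\le\mu_k\|h_j\|/400.\tag{13}$$
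If (13) fails, adjoin $f_j$ and $Mf_j$, reject the iteration, and go to Step 4.

**Step 3. (correction step)** With the notation $\omega_j=(M-B_j)v_j$, test whether
$$t_J\|\omega_J\|\le\|h_J\|/6.\tag{14}$$
If so, accept the iteration and set
$$(u^{k+1},\xi^{k+1},\Gamma_{k+1})=(v_J,\ g_J+\omega_J,\ \gamma_J).$$
Otherwise reject it.

**Step 4. (adjust $\mu_k$ and $\ell_k$)** After an acceptance, set $\mu_{k+1}=\mu_k/2$. After a rejection, set $\mu_{k+1}=2\mu_k$ and $(u^{k+1},\xi^{k+1},\Gamma_{k+1})=(u^k,\xi^k,\Gamma_k)$. Set $\ell_{k+1}=\ell_k+1$ if the iteration was rejected in Step 3, and $\ell_{k+1}=\ell_k$ otherwise. Keep $U$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** Step 2(a) is carried out by Lemma 2.3, with
$$E=t_jB_j,\quad Z=U_j+MU_j,\quad a=(1-\beta_j)v_{j-1}-t_jq,\quad\hat v=(1-\beta_j)(v_{j-1}-t_jg_{j-1}).$$
The vector $g_j$ is then recovered from (12). Products occur only when vectors are adjoined, so iteration $k$ uses at most $2\ell_k+3$ of them.

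**Remark 2.2.** We always have $u^k\in U$ and $g_j+\omega_j\in T(v_j)$. In particular, $\xi^k\in T(u^k)$ whenever $\Gamma_k>0$. By (8), $\|\omega_J\|\le2\sigma_1\|h_J\|$, and by (11), $t_J=2^{1-2^{\ell_k}}/\mu_k$. Therefore (14) holds whenever
$$2^{2^{\ell_k}}\ge24\sigma_1/\mu_k.\tag{15}$$
No iteration with $\mu_k\ge400\sigma_1$ is rejected.

Test (13) does not control the term $P_j(M+M^\top)h_j$ in (8), so the error $\omega_j$ can be large. Monotonicity nevertheless limits its effect. In an accepted iteration, write $\hat g_j=g_j$ for $j<J$ and $\hat g_J=g_J+\omega_J$.

**Lemma 2.4.** Suppose that iteration $k$ is accepted, and let $\theta=\mu_k/400$. For $1\le j<J$,
$$(\hat g_{j+1}-g_j)^\top(v_{j+1}-v_j)\ge-3\theta\|h_j\|\,\|Q_jv_{j+1}\|.\tag{16}$$

**Proof.** We use the semi-inner product $\langle a,a'\rangle_M=\frac12a^\top(M+M^\top)a'$. Put $\Delta=v_{j+1}-v_j$ and $p=(P_{j+1}-P_j)\Delta$. Since $U_{j+1}=U_j+\operatorname{span}\{h_j\}$ contains $v_j$, the vector $p$ is a multiple of $h_j$, and
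$$\Delta=P_j\Delta+p+h_{j+1}.$$
Let $h'=0$ if $j+1<J$, and $h'=h_{j+1}$ if $j+1=J$. Put $\Delta'=P_j\Delta+p+h'$.

The vector $g_j+\omega_j$ lies in $T(v_j)=B_{j+1}v_j+q+N_\Omega(v_j)$. Monotonicity of $N_\Omega$, together with (7) when $j+1<J$, gives
$$(\hat g_{j+1}-g_j-\omega_j)^\top\Delta\ge\langle\Delta',\Delta'\rangle_M.$$
By (8),
$$\omega_j^\top\Delta=f_j^\top(p+h_{j+1})+2\langle h_j,\Delta'-p-h'\rangle_M.$$
We also have $\langle h_j,p\rangle_M=f_j^\top p$ and
$$\langle\Delta',\Delta'\rangle_M+2\langle h_j,\Delta'\rangle_M\ge-\langle h_j,h_j\rangle_M=-f_j^\top h_j.$$
Combining these relations yields
$$(\hat g_{j+1}-g_j)^\top\Delta\ge f_j^\top\big(h_{j+1}-(p+h_j)\big)-2\langle h_j,h'\rangle_M.$$

The vectors $h_{j+1}$ and $p+h_j$ are orthogonal, and their sum is $Q_jv_{j+1}$. By (13), the first term on the right is therefore at least $-\theta\|h_j\|\|Q_jv_{j+1}\|$. Test (13) also gives $\langle h_i,h_i\rangle_M\le\theta\|h_i\|^2$ for every $i$. By the Cauchy-Schwarz inequality,
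$$|\langle h_j,h'\rangle_M|\le\theta\|h_j\|\|h_{j+1}\|\le\theta\|h_j\|\|Q_jv_{j+1}\|.$$
This proves (16). Q.E.D.

**Lemma 2.5.** For all $k$, we have $\Psi(u^k,\xi^k,\Gamma_k)\le0$. Consequently,
$$\|\xi^k\|\le2R/\Gamma_k\quad\text{whenever }\Gamma_k>0.\tag{17}$$

**Proof.** The potential is initially zero, and a rejection leaves it unchanged. Consider an accepted iteration. Put
$$\eta_j=\|d_j\|/\beta_j,\qquad\chi_j=\|h_j\|/\beta_j,\qquad\eta=\Big(\sum_{j=1}^J\eta_j^2\Big)^{1/2}.$$
Since $v_{j-1}\in U_j$, (12) gives $t_jQ_jg_j=Q_js_j-h_j$. The steps $t_j$ are nonincreasing, so
$$(1-\beta_{j+1})t_{j+1}/t_j=\beta_{j+1}/\beta_j\le1.$$
Hence, for $1\le j<J$,
$$Q_jv_{j+1}=Q_jd_{j+1}+(1-\beta_{j+1})h_j+\frac{\beta_{j+1}}{\beta_j}(h_j-Q_js_j).\tag{18}$$
Applying $Q_{j+1}$ to (18) gives $\chi_{j+1}\le\eta_{j+1}+\eta_j/2$. Also $\chi_1\le\eta_1$, because $v_0,g_0\in U_1$. Taking norms directly in (18) gives
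$$\|Q_jv_{j+1}\|/\beta_j\le\eta_{j+1}+2\chi_j+\eta_j/2.$$
It follows that
$$\Big(\sum_{j\le J}\chi_j^2\Big)^{1/2}\le\frac32\eta,\qquad\Big(\sum_{j<J}\frac{\|Q_jv_{j+1}\|^2}{\beta_j^2}\Big)^{1/2}\le\frac92\eta.\tag{19}$$
Since $t_{j+1}\le t_j\le\gamma_j$, rule (11) implies
$$\frac{\gamma_j\beta_j^2}{\beta_{j+1}}=\frac{\gamma_{j+1}}{\gamma_j}\cdot\frac{t_j^2}{t_{j+1}}\le\frac4{\mu_k}.$$
By (16), (19) and the Cauchy-Schwarz inequality,
$$-\sum_{j=1}^{J-1}\frac{\gamma_j}{\beta_{j+1}}(\hat g_{j+1}-g_j)^\top(v_{j+1}-v_j)\le\frac{12}{400}\cdot\frac32\cdot\frac92\,\eta^2=\frac{81}{400}\eta^2.\tag{20}$$
For the first step, $\gamma_0(\hat g_1-g_0)^\top(v_1-v_0)\ge0$. Indeed, either $\gamma_0=0$, or $g_0\in T(v_0)=B_1v_0+q+N_\Omega(v_0)$ and monotonicity applies.

Replacing $g_J$ by $\hat g_J$ changes $s_J$ into $\hat s_J=s_J+t_J\omega_J$. Put $\hat s_j=s_j$ for $j<J$. By (14) and (19),
$$\Big(\sum_{j\le J}\frac{\|\hat s_j\|^2}{\beta_j^2}\Big)^{1/2}\le\frac\eta2+\frac{\chi_J}6\le\frac34\eta.$$
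Summing (4) over the iteration and using (20), we obtain
$$\Psi(u^{k+1},\xi^{k+1},\Gamma_{k+1})-\Psi(u^k,\xi^k,\Gamma_k)\le\Big(\frac{81}{400}-\frac7{32}\Big)\eta^2\le0.$$
Now (17) follows from (5). Q.E.D.

The next lemma is where the singular values enter. Its bound does not depend on the sizes of $\sigma_1,\dots,\sigma_r$.

**Lemma 2.6.** Let $r\ge0$ be an integer, and let $\theta>0$ satisfy $\theta\ge16\sigma_{r+1}$. At most $8r$ iterations with $\mu_k\ge400\theta$ are rejected in Step 2.

**Proof.** Take $\nu\ge1$ such iterations in chronological order. For the $i$th one, let $V_i=\operatorname{span}\{h_j,f_j\}$, where $j$ is the step at which (13) failed. This space is orthogonal to the subspace $U_j$ of that step. After the rejection, $U$ contains $V_i+MV_i$. Thus the spaces $V_i$ are mutually orthogonal, and $MV_i\perp V_{i'}$ for $i<i'$.

Let $C$ be the compression of $M$ to $V_1\oplus\cdots\oplus V_\nu$. It is positive semi-definite and block upper triangular, its order is at most $2\nu$, and $\sigma_j(C)\le\sigma_j$. The projection of $Mh_j$ onto $V_i$ is $f_j$, so each diagonal block satisfies $\|C_i\|>\theta$.

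The matrix $D=C(C+\theta I)^{-1}$ is block upper triangular, with diagonal blocks $D_i=C_i(C_i+\theta I)^{-1}$. Writing $a=(C+\theta I)a'$, we see that
$$a^\top Da=\|Ca'\|^2+\theta a'^\top Ca'\ge\|Da\|^2\quad\text{for every }a.$$
Hence $\|D\|\le1$. The same inequality holds for $D_i$, and summing it over an orthonormal basis gives $\operatorname{tr}D_i\ge\|D_i\|^2$. Choosing a unit vector $a'$ with $\|C_ia'\|=\|C_i\|$ shows that
$$\|D_i\|\ge\frac{\|C_i\|}{\|C_i\|+\theta}>\frac12.$$
Therefore $\operatorname{tr}D>\nu/4$.

On the other hand, $\|(C+\theta I)^{-1}\|\le1/\theta$, so $\sigma_j(D)\le\min\{1,\sigma_j/\theta\}$. The trace is at most the sum of the singular values. Thus
$$\frac\nu4<\operatorname{tr}D\le r+\frac{2\nu}{16},$$
and $\nu<8r$. Q.E.D.

We can now prove the main result. In the original coordinates, let $w^k=(x^k,y^k,Ax^k-b)$, where $u^k=(x^k,y^k)$. Define
$$\Lambda=\log\Big(4+(\mu_0+\sigma_1)\Big(\frac1{\mu_0}+\frac R\varepsilon\Big)\Big),\qquad N_\varepsilon=\min_{r\ge0}\Big\{\frac{\sigma_{r+1}R}\varepsilon+(r+\Lambda)\log\Lambda\Big\}.$$

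**Theorem 2.1.** Under Assumptions A–C, Algorithm 2.1 has the following properties for every $u^0$ and every $\mu_0>0$.

(i) If the stopping test is omitted, $u^k$ converges to the point of $\Omega^*$ nearest to $u^0$. Hence $w^k$ converges to a solution of LVI$(H,c,W)$.

(ii) With the stopping test, the method returns $w^k\in W$ satisfying $\|e(w^k,1)\|\le\|\xi^k\|\le\varepsilon$ after $O(N_\varepsilon)$ products. It makes no product with $H^\top$.

(iii) The number of projections before it stops is
$$O\Big(\min\Big\{\frac{\sigma_1R}\varepsilon+\frac{\sigma_1}{\mu_0}+\Lambda\log\Lambda,\ \ N_\varepsilon^2\Lambda\Big\}\Big).$$

**Proof.** (i) The subspace $U$ never shrinks, so it is constant from some iteration on. From then on, all $h_j$ and $\omega_j$ vanish and every iteration is accepted. In particular, $\Gamma_k\to\infty$.

Number the subsequent inner steps consecutively by $i$. They satisfy $g_i\in T(v_i)$ and $\|s_i\|\le\frac12\|d_i\|$. By (4), step $i$ decreases $\Psi$ by at least $\frac38\|d_i\|^2/\beta_i^2$. Lemma 2.5 and (5) then give
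$$\zeta_i:=s_i/\beta_i\to0,\qquad g_i\to0.$$
Let $u^*=P_{\Omega^*}[0]$, $a_i=\|v_i-u^*\|$ and $c_i=(\zeta_i-u^*)^\top(v_i-u^*)$. From (12) and $g_i^\top(v_i-u^*)\ge0$,
$$a_i^2\le(1-\beta_i)a_{i-1}a_i+\beta_ic_i.\tag{21}$$
Thus $a_i\le(1-\beta_i)a_{i-1}+\beta_i\|\zeta_i-u^*\|$, and $\{v_i\}$ is bounded. Its cluster points lie in $\Omega^*$, because $T$ has a closed graph. The characterization of the projection $u^*$ now gives $\limsup c_i\le0$.

By (21), $a_i^2\le(1-\beta_i)a_{i-1}^2+2\beta_ic_i$, or equivalently
$$\gamma_ia_i^2\le\gamma_{i-1}a_{i-1}^2+2t_ic_i.$$
Summing and dividing by $\gamma_i\to\infty$ shows that $a_i\to0$. The points $u^k$ eventually form a subsequence of $\{v_i\}$, which proves (i).

(ii) Suppose that the method does not stop at any index $k\le K$. By (17), $\Gamma_K\le2R/\varepsilon$. Let $\mathcal A$ and $\mathcal R$ be the sets of accepted and rejected indices $k<K$. Then
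$$\sum_{k\in\mathcal A}\frac{\ell_k}{\mu_k}\le\frac{2R}\varepsilon.\tag{22}$$
By (22) and Remark 2.2, all $\mu_k$ with $k\le K$ lie between
$$\mu_-=(1/\mu_0+4R/\varepsilon)^{-1}\quad\text{and}\quad\mu_+=\mu_0+800\sigma_1.$$
Note that $\log(\mu_+/\mu_-)=O(\Lambda)$. By (15), $\bar\ell:=\ell_K=O(\log\Lambda)$.

Fix $r\ge0$ and put $\mu_*=\max\{6400\sigma_{r+1},\mu_-\}$. At most $\bar\ell$ indices in $\mathcal R$ are rejected in Step 3. By Lemma 2.6, at most $8r+\bar\ell$ indices in $\mathcal R$ therefore have $\mu_k>\mu_*$.

Consider the nonnegative integer
$$\varphi_k=\max\{0,\lceil\log(\mu_k/(2\mu_*))\rceil\}.$$
It falls by one at each acceptance with $\mu_k>2\mu_*$. It can rise only at a rejection with $\mu_k>\mu_*$, and then by at most one. Since $\varphi_0=O(\Lambda)$, there are $O(r+\Lambda)$ acceptances with $\mu_k>2\mu_*$. By (22), the sum of $\ell_k$ over the other acceptances is at most $4\mu_*R/\varepsilon$. Hence
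$$\sum_{k\in\mathcal A}\ell_k=O\big(\sigma_{r+1}R/\varepsilon+(r+\Lambda)\bar\ell\big).\tag{23}$$
Because $\ell_k$ is nondecreasing, each inner sum below telescopes:
$$\sum_{k\in\mathcal R}\ell_k-\sum_{k\in\mathcal A}\ell_k=\sum_{i=1}^{\bar\ell}\ \sum_{k<K:\,\ell_k\ge i}\log\frac{\mu_{k+1}}{\mu_k}\le\bar\ell\log\frac{\mu_+}{\mu_-}.\tag{24}$$
As $r$ was arbitrary, (23) and (24) give $\sum_{k\le K}\ell_k=O(N_\varepsilon)$. This bound does not depend on $K$, so the method stops. Remark 2.1 and (3) complete the proof of (ii).

(iii) The ratio $\ell_k/\mu_k$ doubles after an acceptance and is multiplied by at most $3/4$ after a rejection. By (22),
$$\sum_{k\le K}\frac{\ell_k}{\mu_k}\le\frac2{\mu_0}+\frac{4R}\varepsilon+\frac34\sum_{k\le K}\frac{\ell_k}{\mu_k}.$$
The sum of all inner steps $t_j$, including those in rejected iterations, is therefore $O(1/\mu_0+R/\varepsilon)$.

There are $O(N_\varepsilon)$ calls to Lemma 2.3. Each needs $O(1+t_j\sigma_1)$ projections, and $N_\varepsilon\le\sigma_1R/\varepsilon+\Lambda\log\Lambda$. This gives the first bound. Each call also has $\dim Z=O(N_\varepsilon)$ and $\log(2+\|t_jB_j\|)=O(\Lambda)$, which gives the second. Q.E.D.

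**Remark 2.3.** If $\mu_0$ is of the order of $\|M\|$, the first bound in (iii) is $O(1+\|M\|R/\varepsilon)$. The saving in products is then obtained with the same order of projections as in [5,6].

The price is memory and auxiliary arithmetic. The method stores $O(N_\varepsilon)$ vectors, and applying the model takes $O((n+m)N_\varepsilon)$ operations. The second bound in (iii) does not charge for computing centroids. Using the ellipsoid method with the same cuts avoids centroids and gives $O(N_\varepsilon^3\Lambda)$ projections.

When $H^\top$ is available, for example when $H$ is symmetric, one inner step per iteration suffices.

**Algorithm 2.2** A variant using the transpose.

Run Algorithm 2.1 with $\ell_k\equiv1$, $J=1$ and $t_1=1/\mu_k$, and omit test (13). Whenever (14) fails, also adjoin $Gh_1$, where $G=M^\top M+MM^\top$.

**Theorem 2.2.** Under Assumptions A–C, Algorithm 2.2 has the convergence property in Theorem 2.1(i). It returns $w^k\in W$ with $\|e(w^k,1)\|\le\|\xi^k\|\le\varepsilon$ after
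$$O\Big(\Lambda+\min_{r\ge0}\Big\{r+\frac{\sigma_{r+1}R}\varepsilon\Big\}\Big)$$
products with $M$ or $M^\top$. The projection bounds of Theorem 2.1(iii) also hold.

**Proof.** An iteration uses at most six products with $M$ or $M^\top$. Lemma 2.5 remains valid, since the sum in (20) is empty and (13) is not used elsewhere in its proof.

At a rejection with $\mu_k\ge12\sigma_{r+1}$, relation (8) gives
$$2h_1^\top Gh_1\ge\|\omega_1\|^2>\mu_k^2\|h_1\|^2/36\ge4\sigma_{r+1}^2\|h_1\|^2.$$
After this rejection, $U$ contains $h_1$ and $Gh_1$. The vectors $h_1$ from different such rejections are therefore both orthogonal and $G$-orthogonal. Thus $h^\top Gh>2\sigma_{r+1}^2\|h\|^2$ for every nonzero $h$ in their span.

However, $h^\top Gh\le2\sigma_{r+1}^2\|h\|^2$ whenever $h$ is orthogonal to the first $r$ left and the first $r$ right singular vectors of $M$. So there are at most $2r$ such rejections. The proof of Theorem 2.1 now applies with $\bar\ell=1$, and with this count for the rejections having $\mu_k>\mu_*$. Q.E.D.

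**Remark 2.4.** If a positive bound $\rho\ge\sigma_{r+1}$ is known, one may keep $\mu_k=12\rho$ fixed in Algorithm 2.2. There are then at most $2r$ rejections and, by (17), at most $1+24\rho R/\varepsilon$ acceptances. In this case the term $\Lambda$ disappears.

## 3 A Lower Bound and Examples

We now show that the dependence on the singular values cannot be improved. The argument is Nemirovsky's rotation argument [10], with the rank of the hard instance kept under control.

Consider any deterministic method that knows $q$ and $\Omega$ and accesses $M$ only through products with $M$ or $M^\top$. Projections and all other computations are free.

**Theorem 3.1.** Let $\rho_1\ge\rho_2\ge\cdots\ge0$, $R>0$ and $N\ge1$. For every such method making at most $N$ products, there is an instance satisfying Assumptions A–C, with $\sigma_j(M)\le\rho_j$ for all $j$ and $\operatorname{dist}(0,\Omega^*)\le R$, on which its output $w$ satisfies
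$$\|e(w,1)\|\ge\frac{\rho_{2N+4}R}{\sqrt2\,(N+2)}.\tag{25}$$
Consequently, if the method guarantees $\|e(w,1)\|\le\varepsilon$ on this class of instances, then
$$4N+6\ge\min_{r\ge0}\{r+\rho_{r+1}R/\varepsilon\}.\tag{26}$$

**Proof.** We may assume that $a:=\rho_{2N+4}>0$. For a real polynomial $p$ of degree at most $N$, put $f_p(\lambda)=\lambda-\lambda^2p(\lambda)$. Bernstein's inequality states that a polynomial $f$ of degree at most $d$ satisfies $|f'(0)|\le(d/a)\max_{[-a,a]}|f|$. Hence
$$\tau:=\min_p\max_{[-a,a]}|f_p|\ge a/(N+2).$$
Let $p_0$ attain the minimum. By the optimality condition, zero lies in the convex hull of the vectors $f_{p_0}(\lambda)(\lambda^2,\dots,\lambda^{N+2})$ with $\lambda\in[-a,a]$ and $|f_{p_0}(\lambda)|=\tau$. By Carathéodory's theorem, $N+2$ such points $\lambda_i$ suffice, with weights $\nu_i\ge0$ of sum one. The resulting equations are the normal equations for minimizing $\sum_i\nu_if_p(\lambda_i)^2$. Therefore
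$$\sum_i\nu_if_p(\lambda_i)^2\ge\tau^2\quad\text{for all }p.\tag{27}$$

Take $n=m=3N+4$, $X=Y=\mathbb R^n$, $H=0$ and $c=0$. Put
$$A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_{N+2},0,\dots,0),\qquad\bar x=R(\sqrt{\nu_1},\dots,\sqrt{\nu_{N+2}},0,\dots,0)^\top,$$
and $b=A_0\bar x$. We will choose $A=VA_0V^\top$, with $V$ orthogonal and $Vb=b$. Every such instance has the solution $(V\bar x,0)$, of norm $R$. Its matrix $M$ has rank at most $2N+4$ and norm at most $a$, so $\sigma_j(M)\le\rho_j$ for all $j$.

Let $D_j$ be spanned by the first $j$ of the last $2N+2$ coordinate vectors. Define
$$Z_i=\operatorname{span}\{b,A_0b,\dots,A_0^ib\}+D_{2i},\qquad Z_i'=Z_i+D_{2i+2}.$$
Then $Z_i'+A_0Z_i'\subseteq Z_{i+1}$ and $\dim Z_i'=\dim Z_i+2$.

A product with $M$ or $M^\top$ reveals the action of $A$ on two vectors. Regard the pair $(x,y)$ in the output as a final query, and number the queries $i=0,\dots,N$. Start with $V=I$. At query $i$, change $V$ on $Z_i^\perp$ so that both queried vectors lie in $VZ_i'$. This preserves $Vb=b$. It also preserves all earlier answers, because earlier queries and answers lie in $VZ_i$.

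For the final $V$, the output therefore has the form $x=V(p(A_0)b+d)$ with $\deg p\le N$ and $A_0d=0$. By (27),
$$\|Ax-b\|=\|f_p(A_0)\bar x\|\ge\tau R.$$
Finally,
$$\|e(w,1)\|^2\ge\|z\|^2+\|Ax-z-b\|^2\ge\tfrac12\|Ax-b\|^2.$$
This proves (25). Taking $r=2N+3$ gives (26). Q.E.D.

**Example 1.** Suppose that $\sigma_j(M)\le Lj^{-\alpha}$ for some $\alpha>0$. Take $\mu_0=L$, and let $\kappa=LR/\varepsilon$ be large. Choosing $r=\lceil\kappa^{1/(1+\alpha)}\rceil$ in the upper bounds gives Table 1, where the constants depend only on $\alpha$.

Table 1: Number of products needed to reach residual $\varepsilon$

| Method or bound | Uses $H^\top$ | Products |
|---|---|---|
| Liu [1] | no | no rate given |
| Anchored extragradient [5,6] | no | $O(\kappa)$ |
| Algorithm 2.1 | no | $O(\kappa^{1/(1+\alpha)}\log\log\kappa)$ |
| Algorithm 2.2 | yes | $O(\kappa^{1/(1+\alpha)})$ |
| Deterministic lower bound | allowed | $\Omega(\kappa^{1/(1+\alpha)})$ |

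This covers every matrix of Schatten $p$-norm at most $L$, with $\alpha=1/p$. If $\alpha>1$, Theorem 2.1(iii) shows that the total number of products and projections is also $o(\kappa)$, uniformly in the dimension.

**Example 2.** Weyl's inequality expresses our bounds through the original data:
$$\sigma_{i+2j+1}(M)\le\sigma_{i+1}(H)+\sigma_{j+1}(A).$$
Taking $j=m$ shows that, for every $i\ge0$, Algorithm 2.1 needs
$$O\big(\sigma_{i+1}(H)R/\varepsilon+(i+m+\Lambda)\log\Lambda\big)$$
products. For given $R$, the norm of $A$ and the $i$ largest singular values of $H$ enter only through $\Lambda$. In particular, if $m$ and the rank of $H$ are bounded, both products and projections are polylogarithmic in $1/\varepsilon$, uniformly in $n$. Neither an error bound nor polyhedrality of $X$ and $Y$ is needed.

## 4 Conclusions

For solvable monotone linear variational inequalities, we obtained a globally convergent prediction-correction method whose number of products depends on an intermediate singular value instead of the matrix norm. It accesses the problem through the same products and projections as the method of [1] and needs no norm estimate, but it uses more memory and auxiliary arithmetic.

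With the transpose, the product bound is optimal among deterministic methods up to a constant factor and the additive term $\Lambda$. Without the transpose, our bound carries the additional doubly logarithmic factor $\log\Lambda$. We do not know whether that factor is necessary, and we do not claim that the projection bounds are optimal. The constants have not been optimized, and the method has not been tested numerically.
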